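\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Id}{\operatorname{Id}_n}
\newcommand{\AC}{AC^\alpha}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\USet}{\mathbb{U}}
\newcommand{\Val}{\rho}
\newcommand{\Image}{\mathcal{I}}
\newcommand{\argmin}[1]{\underset{#1}{\operatorname{argmin} \,}}

\begin{document}

\title{Optimal Feedback Controls with and without an Accuracy Parameter in Linear Fractional-Order Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
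    We study the minimization of a Bolza-type cost functional along the motions of a linear system with the Caputo derivative of an order $\alpha \in (0, 1)$.
    The control is formed by a positional strategy and is held constant between the nodes of a partition, which the strategy does not know.
    Gomoyunov constructed for this problem an optimal strategy that involves an accuracy parameter.
    We prove that, under the same assumptions and with the same information, there is an optimal strategy with no parameter.
    For a Lipschitz terminal cost and data that are Lipschitz in time, we also find the exact worst-case order of the loss in terms of the diameter $\delta$ of the partition.
    It is $\delta^\alpha$ for optimal strategies without a parameter and $\delta^\gamma$, $\gamma = \min\{2 \alpha / (1 + \alpha), 1 / (2 - \alpha)\} > \alpha$, when a parameter may be adjusted to $\delta$.
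    An example shows that, in general, an optimal strategy without a parameter can neither depend on the time and the informational image alone nor be optimal from every intermediate position.
\end{abstract}

\section{Introduction}

This paper is concerned with feedback control of a dynamical system governed by a linear differential equation with the Caputo fractional derivative of an order $\alpha \in (0, 1)$.
The cost to be minimized is a function of the state at a fixed terminal time $\vartheta$ plus an integral that depends on the control.
No convexity is assumed.
Feedback is understood in the sense of positional strategies \cite{Krasovskii_Subbotin_1988,Krasovskii_Krasovskii_1995}: at each node of a partition of the time interval, the strategy observes the history of the motion and selects a control value, which is kept until the next node.

Gomoyunov \cite{Gomoyunov_ACS} reduced this problem to a problem for an ordinary differential equation by means of the informational image of a position.
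His main result \cite[Theorem~3.1]{Gomoyunov_ACS} gives a strategy that depends on an accuracy parameter $\eta$, by which the terminal time is shifted.
The loss of this strategy vanishes in an iterated limit: first the diameter $\delta$ of the partition tends to zero, and then $\eta$ does.
No rate is given.
We determine whether the parameter is needed and how much can be gained from it.

First, we remove the parameter, keeping the assumptions and the information pattern of \cite{Gomoyunov_ACS} (Theorem~\ref{Theorem_free}).
If the terminal cost is Lipschitz, this can be done by a strategy that uses the time, the informational image, and one more scalar, and we estimate its loss.
If the data are also Lipschitz in time, the loss is $O(\delta^\alpha)$ on all partitions and $O(1 / k)$ on graded partitions with $k$ steps (Theorem~\ref{Theorem_rate}).
The additional scalar cannot be dropped in general (Theorem~\ref{Theorem_memory}).
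Second, under both Lipschitz conditions, we show that a suitable use of the parameter gives the smaller loss $O(\delta^\gamma)$, $\gamma = \min\{2 \alpha / (1 + \alpha), 1 / (2 - \alpha)\}$, although the last step alone may move the terminal state by an amount of the order $\delta^\alpha$ (Theorem~\ref{Theorem_parameter}).
In this class of problems, neither exponent can be increased (Theorem~\ref{Theorem_lower}).

Let us describe the closest earlier work.
Optimal strategies without a parameter are known for fractional-order systems when the value functional is smooth \cite{Gomoyunov_SIAM}, in the linear-quadratic case \cite{Gomoyunov_LQ}, and for a terminal cost under assumptions that make the value functional directionally differentiable \cite{Gomoyunov_sensitivity}.
The papers \cite{Gomoyunov_SIAM,Gomoyunov_sensitivity} cover nonlinear systems, which we do not consider.
Nonsmooth problems and games are treated by extremal shift to accompanying points \cite{Krasovskii_Krasovskii_1995,Gomoyunov_Trudy}, which requires a parameter.
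If the integral term is absent or its current value is measured, the parameter can be avoided in the classical way, by aiming at an optimal motion \cite{Krasovskii_Subbotin_1988}.
The difficulty in Theorem~\ref{Theorem_free} is that the history of the motion determines neither the past controls nor the cost already paid.
For differential games, strategies that are optimal from all positions may fail to exist \cite{Subbotina_1983}, whereas nearly optimal ones do exist \cite{Clarke_Ledyaev_Subbotin_1999}; Theorem~\ref{Theorem_memory} exhibits such a failure with a single player.
Our rule for selecting a control value is related to sum-up rounding of relaxed controls \cite{Sager_Bock_Diehl_2012}, which has first order for ordinary systems on a grid known in advance.
Sampled-data control of linear fractional-order systems with a fixed period and state constraints is studied in \cite{Sopasakis_2026}.

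Sect.~\ref{section_OCP} states the problem and collects the known facts that we use.
Strategies without a parameter are the subject of Sect.~\ref{section_free}.
Sect.~\ref{section_parameter} treats strategies with a parameter and gives the lower bounds.
All proofs are placed in Appendix.

\section{Optimal Control Problem}
\label{section_OCP}

\subsection{Statement of the Problem}

We fix $n \in \mathbb{N}$, $\alpha \in (0, 1)$, $t_0 < \vartheta$, and $R_x > 0$.
The Euclidean norm and the induced matrix norm are written as $\|\cdot\|$, the Lebesgue measure of a set $K \subset \mathbb{R}$ as $|K|$, and $B(R_x) = \{x \in \mathbb{R}^n: \|x\| \leq R_x\}$.
The class $\AC([t_0, t], \mathbb{R}^n)$ consists of the functions
\begin{equation*}
    x(\tau)
    = x(t_0) + \frac{1}{\Gamma(\alpha)} \int_{t_0}^{\tau} \frac{y(\xi)}{(\tau - \xi)^{1 - \alpha}} \, \rd \xi,
    \quad \tau \in [t_0, t],
\end{equation*}
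with measurable and essentially bounded $y(\cdot)$.
The Caputo derivative $^C D^\alpha x$ of such a function equals $y$ almost everywhere.

The system and the cost functional are
\begin{gather}
    (^C D^\alpha x)(t) = A(t) x(t) + f(t, u(t)),
    \quad t \in [t_0, \vartheta],
    \quad x(t_0) = x_0 \in B(R_x), \label{system} \\
    J(x_0, u(\cdot))
    = \sigma(x(\vartheta)) + \int_{t_0}^{\vartheta} \chi(t, u(t)) \, \rd t. \label{cost}
\end{gather}
A control is a measurable function with values in a given nonempty compact subset $\USet$ of a Euclidean space.
The following conditions, which are those of \cite{Gomoyunov_ACS}, are in force throughout:
\begin{description}
    \item[$(A.1)$] $A: [t_0, \vartheta] \to \mathbb{R}^{n \times n}$ belongs to $L^\infty$.
    \item[$(A.2)$] $f \in C([t_0, \vartheta] \times \USet, \mathbb{R}^n)$.
    \item[$(A.3)$] $\sigma \in C(\mathbb{R}^n, \mathbb{R})$.
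    \item[$(A.4)$] $\chi \in C([t_0, \vartheta] \times \USet, \mathbb{R})$.
\end{description}
Each control generates a unique motion $x(\cdot) \in \AC([t_0, \vartheta], \mathbb{R}^n)$.
The infimum of (\ref{cost}) over all controls is denoted by $\Val(x_0)$.
We write $\omega_f$ and $\omega_\chi$ for the moduli of continuity of $f$ and $\chi$ in $t$, taken uniformly in $u$.
Two further conditions are used only where indicated:
\begin{description}
    \item[$(A.5)$] $\sigma$ is Lipschitz with a constant $L > 0$.
    \item[$(A.6)$] $A$ is Lipschitz, and $f$ and $\chi$ are Lipschitz in $t$ uniformly in $u \in \USet$.
\end{description}
The letter $C$ stands for constants that depend only on the data of the problem and may change from line to line.

\subsection{Positions and Informational Image}

A position is a pair $(t, w(\cdot))$ with $t \in [t_0, \vartheta]$, $w(\cdot) \in \AC([t_0, t], \mathbb{R}^n)$, and $w(t_0) \in B(R_x)$.
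Let $G$ be the set of positions.
A motion $x(\cdot)$ passes through the positions $(t, x_t(\cdot))$, where $x_t(\cdot)$ is its restriction to $[t_0, t]$.
A position determines the function
\begin{equation*}
    v_w(\tau)
    = (^C D^\alpha w)(\tau) - A(\tau) w(\tau)
    \quad \text{for a.e. } \tau \in [t_0, t],
\end{equation*}
which equals $f(\tau, u(\tau))$ along a motion.

The informational image $\Image(t, w(\cdot)) \in \mathbb{R}^n$ is the value at $\vartheta$ of the continuation of $w(\cdot)$ that solves $^C D^\alpha y = A y$ on $[t, \vartheta]$.
Let $F(t, \tau)$, $t_0 \leq \tau \leq t \leq \vartheta$, be the continuous solution of
\begin{equation} \label{F}
    F(t, \tau)
    = \frac{\Id}{\Gamma(\alpha)}
    + \frac{(t - \tau)^{1 - \alpha}}{\Gamma(\alpha)} \int_{\tau}^{t} \frac{A(\xi) F(\xi, \tau)}{(t - \xi)^{1 - \alpha} (\xi - \tau)^{1 - \alpha}} \, \rd \xi.
\end{equation}
By \cite[Proposition~3.2]{Gomoyunov_FCAA},
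\begin{equation} \label{F_Holder}
    \|F(\vartheta, \tau) - F(\vartheta, \tau')\|
    \leq C |\tau - \tau'|^\alpha,
    \quad \tau, \tau' \in [t_0, \vartheta].
\end{equation}
Let us introduce a finite measure $m$ on $[t_0, \vartheta]$ and a continuous function $g = (\varphi, \psi)$ by
\begin{equation*}
    \rd m = (\vartheta - t)^{\alpha - 1} \, \rd t,
    \quad \varphi(t, u) = F(\vartheta, t) f(t, u),
    \quad \psi(t, u) = (\vartheta - t)^{1 - \alpha} \chi(t, u).
\end{equation*}
Every interval $K$ satisfies $(\vartheta - t_0)^{\alpha - 1} |K| \leq m(K) \leq |K|^\alpha / \alpha$.
By \cite[Proposition~2.1]{Gomoyunov_ACS}, for $z(t) = \Image(t, x_t(\cdot))$, we have
\begin{equation} \label{reduction}
    z(t) = z(t_0) + \int_{t_0}^{t} \varphi(\tau, u(\tau)) \, \rd m,
    \quad J(x_0, u(\cdot)) = \sigma(z(\vartheta)) + \int_{t_0}^{\vartheta} \psi(\tau, u(\tau)) \, \rd m.
\end{equation}
We also use the Lyapunov--Aumann theorem \cite{Aumann_1965}, combined with Filippov's selection lemma: for a measurable set $K \subset [t_0, \vartheta]$, the vectors $\int_K g(\tau, u(\tau)) \, \rd m$, where $u(\cdot)$ runs over all controls, form a convex compact subset of $\mathbb{R}^{n + 1}$.
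In particular, optimal open-loop controls exist.

\subsection{Positional Control Strategies}

A strategy is any function $U: G \to \USet$.
Together with a partition $\Delta = \{t_0 = \tau_1 < \ldots < \tau_{k + 1} = \vartheta\}$ and an initial value $x_0$, it generates the control
\begin{equation} \label{law}
    u(t) = U(\tau_j, x_{\tau_j}(\cdot)),
    \quad t \in [\tau_j, \tau_{j + 1}), \quad j \in \overline{1, k}.
\end{equation}
The size of a partition is measured by
\begin{equation*}
    \diam(\Delta) = \max_j (\tau_{j + 1} - \tau_j),
    \quad h(\Delta) = \max_j m([\tau_j, \tau_{j + 1}]).
\end{equation*}
For the control (\ref{law}), we define the loss and the guaranteed loss:
\begin{equation*}
    E(U, \Delta, x_0) = J(x_0, u(\cdot)) - \Val(x_0),
    \quad e(U, \delta) = \sup_{x_0 \in B(R_x), \ \diam(\Delta) \leq \delta} E(U, \Delta, x_0).
\end{equation*}
A strategy $U$ is called optimal if $e(U, \delta) \to 0$ as $\delta \downarrow 0$.

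A strategy with an accuracy parameter is a family of strategies $U_\eta$.
In this notation, \cite[Theorem~3.1]{Gomoyunov_ACS} provides a family such that
\begin{equation} \label{iterated}
    \lim_{\eta \downarrow 0} \, \lim_{\delta \downarrow 0} e(U_\eta, \delta) = 0.
\end{equation}

\section{Optimal Feedback Controls without Parameter}
\label{section_free}

\subsection{Existence of an Optimal Strategy}

Our first result says that the family in (\ref{iterated}) can be taken independent of $\eta$.

\begin{theorem} \label{Theorem_free}
    Under conditions $(A.1)$--$(A.4)$, there is a strategy $U^\circ: G \to \USet$ such that $e(U^\circ, \delta) \to 0$ as $\delta \downarrow 0$.
\end{theorem}

The strategy, which is described in Appendix, follows one of a sequence of increasingly accurate open-loop plans.
Each plan contains short test pulses, which make too long steps visible in the history.
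When such steps are detected, the strategy passes to a coarser plan.
This construction relies on exact knowledge of the history, and we claim no rate for it.

\subsection{A Strategy with an Estimate of the Loss}
\label{subsection_rate}

Let condition $(A.5)$ hold.
We equip $\mathbb{R}^n \times \mathbb{R}$ with the norm $\|(z, y)\|_L = L \|z\| + |y|$.
For a closed interval $W \subset [t_0, \vartheta]$, we put
\begin{align*}
    \osc(W) & = \max \|g(\tau, u) - g(\tau', u)\|_L, \\
    d(W) & = m(W) + \max \big( \|\varphi(\tau, u) - \varphi(\tau', u)\| + |\chi(\tau, u) - \chi(\tau', u)| \big),
\end{align*}
where the maxima are over $\tau, \tau' \in W$ and $u \in \USet$.
The next lemma supplies one control value that suits all sufficiently short steps at once.

\begin{lemma} \label{Lemma_exchange}
    Let $u(\cdot)$ be a control on a nondegenerate closed interval $W$.
    Then there is $\bar{u} \in \USet$ with the following property.
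    For every interval $K \subset W$ with $m(K) \leq m(W) / (n + 2)$, there is a control $\tilde{u}(\cdot)$ on $W$ that equals $\bar{u}$ on $K$ and satisfies
    \begin{equation*}
        \Big\| \int_W \big( g(\tau, \tilde{u}(\tau)) - g(\tau, u(\tau)) \big) \, \rd m \Big\|_L
        \leq 2 (n + 3) \, m(K) \osc(W).
    \end{equation*}
\end{lemma}

With Sect.~\ref{section_parameter} in mind, we give the construction for any terminal time $T \in (t_0, \vartheta]$ and any $L$-Lipschitz function $\tilde{\sigma}: \mathbb{R}^n \to \mathbb{R}$.
The corresponding auxiliary problem has the value function
\begin{equation} \label{V}
    V(t, z)
    = \min_{u(\cdot)} \Big( \tilde{\sigma} \Big( z + \int_t^T \varphi(\tau, u(\tau)) \, \rd m \Big) + \int_t^T \psi(\tau, u(\tau)) \, \rd m \Big).
\end{equation}
Since the running cost is not observed, we replace it by
\begin{equation*}
    \psi_L(t, y)
    = \min_{u \in \USet} \big( \psi(t, u) + L \|\varphi(t, u) - y\| \big),
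    \quad y \in \mathbb{R}^n.
\end{equation*}
Clearly, $\psi_L(t, \varphi(t, u)) \leq \psi(t, u)$.
The observed loss at a position $(t, w(\cdot))$ with $t \leq T$ is the number
\begin{equation} \label{r}
    r(t, w(\cdot))
    = V(t, \Image(t, w(\cdot)))
    + \int_{t_0}^{t} \psi_L(\tau, F(\vartheta, \tau) v_w(\tau)) \, \rd m
    - V(t_0, \Image(t_0, w(t_0))).
\end{equation}

This number takes over the role of the accuracy parameter: it tells the strategy how far to look ahead.
Let $t < T$, $z \in \mathbb{R}^n$, and $r \in \mathbb{R}$.
If $r > 0$, let $W(t, r)$ be the largest interval $[t, t'] \subset [t, T]$ with $d([t, t']) \leq r$.
Since $d([t, t'])$ is continuous and increasing in $t'$, this interval is nondegenerate, and either $d(W(t, r)) = r$ or $W(t, r) = [t, T]$.
We take a control attaining the minimum in (\ref{V}), restrict it to $W(t, r)$, and obtain $\bar{u}$ from Lemma~\ref{Lemma_exchange}.
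If $r \leq 0$, we take any $\bar{u} \in \USet$.
In both cases, we select
\begin{equation} \label{P}
    P(t, z, r)
    \in \argmin{u \in \USet} \big( \psi(t, u) + L \|\varphi(t, u) - \varphi(t, \bar{u})\| \big)
\end{equation}
and define
\begin{equation} \label{U}
    U(t, w(\cdot))
    = P \big( t, \Image(t, w(\cdot)), r(t, w(\cdot)) \big),
    \quad t < T.
\end{equation}

\begin{proposition} \label{Proposition_estimate}
    Let $\Delta$ be a partition of $[t_0, T]$, and let $\mu$ be the supremum of $d(W)$ over the closed intervals $W \subset [t_0, T]$ with $m(W) \leq (n + 2) h(\Delta)$ and $|W| \leq (n + 2) \diam(\Delta)$.
    Then, for every $x_0 \in B(R_x)$, the control generated by $(\ref{U})$ on $\Delta$ satisfies
    \begin{equation*}
        \tilde{\sigma}(z(T)) + \int_{t_0}^{T} \psi(\tau, u(\tau)) \, \rd m
        \leq V(t_0, z(t_0)) + C \mu,
    \end{equation*}
    where $C$ does not depend on $T$, $\tilde{\sigma}$, $\Delta$, or $x_0$.
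\end{proposition}

The quantity $\mu$ is estimated with the help of the following lemma.

\begin{lemma} \label{Lemma_d}
    Every closed interval $W \subset [t_0, \vartheta]$ satisfies $d(W) \leq C (|W|^\alpha + \omega_f(|W|) + \omega_\chi(|W|))$.
    Under condition $(A.6)$, it satisfies $d(W) \leq C m(W)$.
\end{lemma}

\begin{theorem} \label{Theorem_rate}
    Let conditions $(A.1)$--$(A.5)$ hold, and let $U$ be the strategy $(\ref{U})$ for $T = \vartheta$ and $\tilde{\sigma} = \sigma$.
    \begin{description}
        \item[$i)$]
            The strategy $U$ is optimal, and $e(U, \delta) \leq C (\delta^\alpha + \omega_f(\delta) + \omega_\chi(\delta))$ for all $\delta > 0$.
        \item[$ii)$]
            If $(A.6)$ also holds, then $E(U, \Delta, x_0) \leq C h(\Delta)$ for all $\Delta$ and all $x_0 \in B(R_x)$.
            In particular, $e(U, \delta) \leq C \delta^\alpha$, and the loss is at most $C / k$ on the partition
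            \begin{equation*}
                \tau_j = \vartheta - (\vartheta - t_0) \big( 1 - (j - 1) / k \big)^{1 / \alpha},
                \quad j \in \overline{1, k + 1}.
            \end{equation*}
    \end{description}
\end{theorem}

\subsection{Limits of Strategies without Parameter}

For a fixed $\eta$, the strategy of \cite{Gomoyunov_ACS} depends on $t$ and $\Image(t, w(\cdot))$ only, so one may ask whether $r$ can be dropped from (\ref{U}).
One may also ask for more than optimality from the time $t_0$.
Let us say that $U$ is optimal from a position $(t, w(\cdot)) \in G$, $t < \vartheta$, if the cost $\sigma(x(\vartheta)) + \int_t^\vartheta \chi(\tau, u(\tau)) \, \rd \tau$ that it generates from this position tends to the least possible one as the diameter of the partition of $[t, \vartheta]$ tends to zero.
One example answers both questions.

\begin{example} \label{Example_fuel}
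    Let $n = 1$, $[t_0, \vartheta] = [0, 1]$, $\USet = \{-1, 0, 1\}$, and
    \begin{equation*}
        (^C D^\alpha x)(t) = \Gamma(\alpha) (1 - t)^{1 - \alpha} u(t),
        \quad J = 2 |x(1)| + \int_0^1 (1 + t) |u(t)| \, \rd t.
    \end{equation*}
    Conditions $(A.1)$--$(A.5)$ hold, and (\ref{reduction}) becomes $\dot{z} = u$, $z(0) = x_0$.
    It is optimal to drive $z$ to zero at once and then to switch the control off.
\end{example}

\begin{theorem} \label{Theorem_memory}
    In Example~$\ref{Example_fuel}$, for any $\alpha \in (0, 1)$ and $R_x > 0$:
    \begin{description}
        \item[$i)$] No strategy of the form $U(t, w(\cdot)) = P(t, \Image(t, w(\cdot)))$ is optimal.
        \item[$ii)$] No strategy $U: G \to \USet$ is optimal from every position.
    \end{description}
\end{theorem}

\section{Optimal Feedback Controls with Parameter}
\label{section_parameter}

\subsection{A Strategy with a Shifted Terminal Time}

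In this section, conditions $(A.5)$ and $(A.6)$ are assumed.
We put
\begin{equation} \label{beta}
    \beta
    = \begin{cases}
        \alpha, & \mbox{if } \chi \equiv 0, \\
        \min\{\alpha, 1 - \alpha\}, & \mbox{otherwise},
    \end{cases}
    \qquad \gamma = \frac{\alpha + \beta}{1 + \beta} \in (\alpha, 1).
\end{equation}
Thus, $\gamma = 2 \alpha / (1 + \alpha)$ if $\chi \equiv 0$ or $\alpha \leq 1 / 2$, and $\gamma = 1 / (2 - \alpha)$ otherwise.

We borrow from \cite{Gomoyunov_ACS} the idea of stopping the feedback at $T = \vartheta - \eta$ and applying a constant control afterwards.
There, this constant is arbitrary and its effect is neglected.
We choose it by Lemma~\ref{Lemma_exchange} and compensate for it before the time $T$, while the steps still have little influence on the terminal state.

Let $0 < \eta \leq \eta_0 = (n + 2)^{- 1 / \alpha} (\vartheta - t_0)$ and $W_\eta = [\vartheta - (n + 2)^{1 / \alpha} \eta, \vartheta]$.
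For each $x_0 \in B(R_x)$, we apply Lemma~\ref{Lemma_exchange} to the restriction to $W_\eta$ of an optimal control for $x_0$, denote the resulting value by $\bar{u}_\eta(x_0)$, and set
\begin{equation} \label{sigma_eta}
    \tilde{\sigma}(z)
    = \sigma \Big( z + \int_T^\vartheta \varphi(\tau, \bar{u}_\eta(x_0)) \, \rd m \Big)
    + \int_T^\vartheta \psi(\tau, \bar{u}_\eta(x_0)) \, \rd m.
\end{equation}
For $t < T$, let $U_\eta(t, w(\cdot))$ be given by (\ref{U}), with the function (\ref{sigma_eta}) taken for $x_0 = w(t_0)$.
For $t \geq T$, let $U_\eta(t, w(\cdot)) = \bar{u}_\eta(w(t_0))$.

\begin{theorem} \label{Theorem_parameter}
    Under conditions $(A.1)$--$(A.6)$,
    \begin{equation*}
        e(U_\eta, \delta)
        \leq C \big( \eta^{\alpha + \beta} + \eta^{\alpha - 1} \delta \big),
        \quad \eta \in (0, \eta_0], \quad \delta > 0.
    \end{equation*}
    In particular, $e(U_\eta, \delta) \leq C \delta^\gamma$ whenever $\eta = \delta^{1 / (1 + \beta)} \leq \eta_0$.
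\end{theorem}

\subsection{Lower Bounds}

\begin{example} \label{Example_lower}
    Let $\USet = \{0, 1\}$.
    We consider two problems that satisfy $(A.1)$--$(A.6)$.
    The first one, for any $\alpha \in (0, 1)$, has $\beta = \alpha$:
    \begin{equation*}
        ^C D^\alpha x_1 = x_2,
        \quad ^C D^\alpha x_2 = \Gamma(\alpha) u,
        \quad J = \frac{\Gamma(2 \alpha)}{\Gamma(\alpha)} x_1(\vartheta) + |x_2(\vartheta)|.
    \end{equation*}
    The second one, for $\alpha > 1 / 2$, has $\beta = 1 - \alpha$:
    \begin{equation*}
        ^C D^\alpha x = \Gamma(\alpha) u,
        \quad J = |x(\vartheta)| + \int_{t_0}^{\vartheta} u(t) \, \rd t.
    \end{equation*}
    Let $y \in (0, R_x]$, and let $x_0 = (0, - y)$ or $x_0 = - y$, respectively.
    Integrating the equations, we see that, in both problems, $J$ differs by a term independent of the control from
    \begin{equation} \label{J_y}
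        J_y(u(\cdot))
        = \Big| y - \int_{t_0}^{\vartheta} u(t) \, \rd m \Big| + \int_{t_0}^{\vartheta} (\vartheta - t)^\beta u(t) \, \rd m.
    \end{equation}
\end{example}

\begin{theorem} \label{Theorem_lower}
    For each problem of Example~$\ref{Example_lower}$, there are $c > 0$ and $\delta_0 > 0$ such that, for all $\delta \in (0, \delta_0]$:
    \begin{description}
        \item[$i)$] $e(U, \delta) \geq c \delta^\gamma$ for every strategy $U$, even one chosen depending on $\delta$.
        \item[$ii)$] $e(U, \delta) \geq c \delta^\alpha$ for every optimal strategy $U$.
    \end{description}
\end{theorem}

\begin{remark}
    Theorems~\ref{Theorem_rate}, \ref{Theorem_parameter}, and~\ref{Theorem_lower} determine the worst-case orders in the class $(A.1)$--$(A.6)$ and in its subclass with $\chi \equiv 0$.
    For instance, if $\alpha = 1 / 2$, the order is $\delta^{1 / 2}$ without the parameter and $\delta^{2 / 3}$ with it.
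    Individual problems may admit higher orders.
\end{remark}

\appendix
\section*{Appendix: Proofs}

\begin{proof}[Proof of Theorem~$\ref{Theorem_free}$]
    Let $Z$ be the closed set of times $t \in [t_0, \vartheta]$ at which $f(t, \cdot)$ is constant on $\USet$.
    For every $t$, let $\hat{u}(t)$ minimize $\chi(t, \cdot)$.
    Given a partition with $\diam(\Delta) \leq \delta$, we write $\tau^-$ for the last node not exceeding $\tau$.
    Then
    \begin{equation} \label{cheap}
        \chi(\tau, \hat{u}(\tau^-))
        \leq \min_{u \in \USet} \chi(\tau, u) + 2 \omega_\chi(\delta).
    \end{equation}
    If $Z = [t_0, \vartheta]$, the strategy $\hat{u}(t)$ is optimal by (\ref{cheap}).
    So, let $Z \neq [t_0, \vartheta]$.
    We denote the nondegenerate connected components of $Z$ by $[s_i, s_i + \ell_i]$ and put
    \begin{equation*}
        S(y) = \bigcup_i \big[ s_i, s_i + \min\{\ell_i, 2 y\} \big],
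        \quad y > 0.
    \end{equation*}
    Since $\sum_i \ell_i < \infty$, we have $|S(y)| \to 0$ as $y \downarrow 0$.
    Let $M_f = \max \|f\|$ and $\varepsilon_j = 2^{- j}$, $j \in \mathbb{N}$.

    \emph{Step 1. Tests.}
    A test consists of two adjacent nondegenerate intervals $P'$ and $P''$, with $P'$ on the left, values $u', u'' \in \USet$, and a number $c > 0$ such that, for every $u \in \USet$,
    \begin{equation} \label{test}
        \inf_{\tau \in P'} \|f(\tau, u) - f(\tau, u')\| \geq c
        \quad \text{or} \quad
        \inf_{\tau \in P''} \|f(\tau, u) - f(\tau, u'')\| \geq c.
    \end{equation}
    A test with a prescribed $u''$ exists in any neighborhood of any $t \in (t_0, \vartheta) \setminus Z$.
    Indeed, we choose $u'$ with $4 c = \|f(t, u') - f(t, u'')\| > 0$ and take the intervals so close to $t$ that $\|f(\tau, u) - f(t, u)\| \leq c / 2$ on them for all $u$.
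    Then (\ref{test}) follows from the triangle inequality.

    \emph{Step 2. Plans.}
    The functions $t \mapsto \int_{t_0}^t g(\tau, u(\tau)) \, \rd m$ are uniformly bounded and equicontinuous, and those generated by piecewise constant controls are dense among them.
    Hence, for every $j$, there is a finite set $Q_j$ of right-continuous piecewise constant controls such that each control $u(\cdot)$ admits $q(\cdot) \in Q_j$ with
    \begin{equation} \label{net}
        \Big\| \int_\Pi \big( g(\tau, q(\tau)) - g(\tau, u(\tau)) \big) \, \rd m \Big\|
        \leq \varepsilon_j
        \quad \text{for all intervals } \Pi \subset [t_0, \vartheta].
    \end{equation}

    Let $q(\cdot) \in Q_j$ have $N$ switching times.
    We divide $[t_0, \vartheta)$ into half-open cells of a common length $\theta$ such that $(N + 1) \theta \leq \varepsilon_j$ and $|S(\theta)| \leq \varepsilon_j$.
    A cell is called blind if it lies in $Z$ and visible otherwise.
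    Inside each visible cell, we place one test such that $q(\cdot) \equiv u''$ on $P' \cup P''$.
    The tests are taken so short that their union has both Lebesgue measure and $m$-measure at most $\varepsilon_j$.
    The plan $p(\cdot)$ equals $\hat{u}(\cdot)$ on the blind cells, $u'$ on the interval $P'$ of each test, and $q(\cdot)$ elsewhere.
    Its breakpoints are the switching times of $q(\cdot)$ and the endpoints of the cells and of the intervals $P'$.
    We also choose a threshold $\zeta > 0$ that is less than $c \min\{|P'|, |P''|\}$ for each of these tests and is so small that, for measurable $y(\cdot)$,
    \begin{equation} \label{threshold}
        0 \leq y(\cdot) \leq 2 M_f, \quad \int_{t_0}^\vartheta y(\tau) \, \rd \tau \leq \zeta
        \quad \Longrightarrow \quad \int_{t_0}^\vartheta y(\tau) \, \rd m \leq \varepsilon_j.
    \end{equation}

    For each $x_0 \in B(R_x)$, we fix an optimal control $u^\circ(\cdot)$, controls $q_j(\cdot) \in Q_j$ that approximate it as in (\ref{net}), and their plans $p_j(\cdot)$ and thresholds $\zeta_j$.
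    We put $p_0(\cdot) = \hat{u}(\cdot)$.
    For a fixed $j$, only finitely many plans and thresholds occur as $x_0$ varies.

    Finally, let $t_\ast = \inf ([t_0, \vartheta] \setminus Z)$.
    We choose times $\vartheta > b_1 > b_2 > \ldots > t_\ast$ outside $Z$ with $b_j \leq t_\ast + \varepsilon_j$ and place one test in each interval $(b_{j + 1}, b_j)$.
    The starting plan $p_\infty(\cdot)$ equals $u'$ on $P'$ and $u''$ on $P''$ for each of these tests, and it equals $\hat{u}(\cdot)$ elsewhere.

    \emph{Step 3. The strategy.}
    Let $(t, w(\cdot)) \in G$, $t < \vartheta$, and $x_0 = w(t_0)$.
    We call the history flat up to $b_j \leq t$ if there is $u \in \USet$ such that $v_w(\tau) = f(\tau, u)$ for a.e.\ $\tau \in [t_\ast, b_j]$.
    Consider the set of indices $j$ such that $b_j \leq t$ and the history is not flat up to $b_j$.
    If this set is empty or infinite, we put $U^\circ(t, w(\cdot)) = p_\infty(t)$.
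    Otherwise, let $j_0$ be its largest element, and let $a_{j_0} = b_{j_0}$.
    For $j = j_0, j_0 - 1, \ldots, 1$ in turn, we define $a_{j - 1}$ as the first time $a \in [a_j, t]$ at which
    \begin{equation} \label{alarm}
        \int_{a_j}^{a} \|v_w(\tau) - f(\tau, p_j(\tau))\| \, \rd \tau = \zeta_j,
    \end{equation}
    and we stop if there is no such time.
    We put $U^\circ(t, w(\cdot)) = p_j(t)$, where $j$ is the least index for which $a_j$ has been defined.

    \emph{Step 4. Only accurate plans are used.}
    Fix $l \in \mathbb{N}$.
    Let $u(\cdot)$ be generated by $U^\circ$ from $x_0$ on a partition with $\diam(\Delta) \leq \delta$, where $\delta$ is small depending on $l$ but not on $x_0$.

    The realized history is not flat up to $b_l$.
    Otherwise, $p_\infty(\cdot)$ would be used at all nodes before $b_l$.
    For the test in $(b_{l + 1}, b_l)$ and small $\delta$, the control would then equal $u'$ on the right half of $P'$ and $u''$ on the right half of $P''$, and flatness would contradict (\ref{test}).
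    On the other hand, $u(\cdot)$ is constant on a right neighborhood of $t_\ast$, so the history is flat up to $b_j$ for all large $j$.
    Consequently, $p_\infty(\cdot)$ is used exactly until a time $b_{j_0}$ with $l \leq j_0 < \infty$.
    The interval $[b_{j_0}, \vartheta)$ splits into consecutive intervals $\Pi_j = [a_j, a_{j - 1})$, $j = j_0, j_0 - 1, \ldots$, the last of which ends at $\vartheta$, and $p_j(\cdot)$ is used at the nodes in $\Pi_j$.

    Suppose that $\Pi_l$ occurs, and let $B$ be the number of breakpoints of $p_l(\cdot)$.
    If $\tau, \tau^- \in \Pi_l$ and $[\tau^-, \tau]$ contains no breakpoint, then $f(\tau, u(\tau)) = f(\tau, p_l(\tau))$.
    Hence, the integral in (\ref{alarm}) for $j = l$, taken over $\Pi_l$, is at most $2 M_f (B + 1) \delta$.
    This is less than $\zeta_l$ for small $\delta$, uniformly in $x_0$.
    Thus, only indices $j \geq l$ occur, and each of them satisfies
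    \begin{equation} \label{deviation}
        \int_{\Pi_j} \|f(\tau, u(\tau)) - f(\tau, p_j(\tau))\| \, \rd \tau
        \leq \zeta_j.
    \end{equation}

    \emph{Step 5. Errors on $\Pi_j$.}
    We have $f(\tau, p_j(\tau)) = f(\tau, q_j(\tau))$ outside the tests of $p_j(\cdot)$.
    Therefore, (\ref{net}), (\ref{threshold}), and (\ref{deviation}) give
    \begin{equation} \label{state_error}
        \Big\| \int_{\Pi_j} \big( \varphi(\tau, u(\tau)) - \varphi(\tau, u^\circ(\tau)) \big) \, \rd m \Big\|
        \leq C \varepsilon_j.
    \end{equation}
    Let us show that
    \begin{equation} \label{cost_error}
        \chi(\tau, u(\tau))
        \leq \chi(\tau, q_j(\tau)) + 2 \omega_\chi(\delta)
    \end{equation}
    for all $\tau \in \Pi_j \setminus S(\delta)$ outside a set of Lebesgue measure at most $5 \varepsilon_j$.
    The cells, the tests, and the number $\theta$ below are those of $p_j(\cdot)$.

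    First, let $\tau$ lie in a blind cell contained in $[s_i, s_i + \ell_i]$, and let $\tau \notin S(\theta) \cup S(\delta)$.
    Then $\tau > s_i + \theta + \delta$.
    So, $\tau^- > s_i + \theta$, and the cell of $\tau^-$ is blind too.
    Further, $a_j \notin (s_i, s_i + \ell_i]$.
    For $j = j_0$, this holds because $b_{j_0} \notin Z$.
    For $j < j_0$, it holds because $a_j$ is a first hitting time and the integrand in (\ref{alarm}) vanishes a.e.\ on $Z$.
    Hence, $\tau^- \in \Pi_j$ and $u(\tau) = \hat{u}(\tau^-)$, and (\ref{cost_error}) follows from (\ref{cheap}).

    Now, let $\tau$ lie in a visible cell.
    We discard the times lying at most $2 \theta$ to the right of $a_j$ or of a switching time of $q_j(\cdot)$, which have measure at most $2 \varepsilon_j$, and the times in the tests, which have measure at most $\varepsilon_j$.
    We also discard the visible cells that immediately follow a blind one.
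    Each component of $Z$ with $\ell_i \geq \theta$ gives at most one such cell, so their total length is at most $|S(\theta)| \leq \varepsilon_j$.

    For a remaining $\tau$, the preceding cell is visible and lies in $\Pi_j$.
    By (\ref{test}), (\ref{deviation}), and the choice of $\zeta_j$, the control $u(\cdot)$ is not constant on the test of that cell.
    Hence, $\tau^-$ lies in that cell or in the cell of $\tau$, and $\tau^- \in \Pi_j$.
    If $\tau^-$ belonged to the interval $P'$ of a test, then we would have $P'' \subset [\tau^-, \tau]$ and $u(\cdot) \equiv u'$ on $P''$.
    This contradicts (\ref{deviation}), since the second alternative in (\ref{test}) holds for $u = u'$.
    Thus, $u(\tau) = p_j(\tau^-) = q_j(\tau^-) = q_j(\tau)$, which proves (\ref{cost_error}).

    \emph{Step 6. Conclusion.}
    On $[t_0, t_\ast) \subset Z$, the control does not affect the state, and $u(\tau) = \hat{u}(\tau^-)$.
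    The interval $[t_\ast, b_{j_0}]$ has $m$-measure at most $\varepsilon_l^\alpha / \alpha$.
    Summing over $j \geq l$ and using (\ref{cheap}), (\ref{net}), (\ref{state_error}), and (\ref{cost_error}), we get
    \begin{equation*}
        \|x(\vartheta) - x^\circ(\vartheta)\| \leq C \varepsilon_l^\alpha,
        \quad \int_{t_0}^\vartheta \big( \chi(\tau, u(\tau)) - \chi(\tau, u^\circ(\tau)) \big) \, \rd \tau
        \leq C \big( \varepsilon_l^\alpha + |S(\delta)| + \omega_\chi(\delta) \big),
    \end{equation*}
    where $x^\circ(\cdot)$ is the motion generated by $u^\circ(\cdot)$.
    The function $\sigma$ is uniformly continuous on the bounded set of all terminal states.
    Letting $\delta \downarrow 0$ and then $l \to \infty$, we obtain $\limsup_{\delta \downarrow 0} e(U^\circ, \delta) = 0$, because $U^\circ$ does not depend on $l$.
\end{proof}

\begin{proof}[Proof of Lemma~$\ref{Lemma_exchange}$]
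    Fix $t \in W$.
    By Carath\'eodory's theorem in $\mathbb{R}^{n + 1}$, there is a convex combination such that
    \begin{equation} \label{Caratheodory}
        \int_W g(t, u(\tau)) \, \rd m(\tau)
        = m(W) \sum_{i = 1}^{n + 2} \lambda_i g(t, u_i),
        \quad u_i \in \USet, \quad \lambda_1 \geq \frac{1}{n + 2}.
    \end{equation}
    We take $\bar{u} = u_1$.
    Given $K$, we may assume that $m(K) > 0$, and we put $\theta = m(K) / (\lambda_1 m(W)) \in (0, 1]$.
    Let $\nu_K$ be the image under $u(\cdot)$ of the restriction of $m$ to $K$, and let $\delta_{u_i}$ be the Dirac measures.
    The equality
    \begin{equation*}
        \theta \, m(W \setminus K) \, \nu
        = (1 - \theta) \nu_K + \theta \, m(W) \sum_{i = 2}^{n + 2} \lambda_i \delta_{u_i}
    \end{equation*}
    defines a probability measure $\nu$ on $\USet$, since the right-hand side has the mass $(1 - \theta) m(K) + \theta m(W) - m(K)$.
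    By the Lyapunov--Aumann theorem, there is a control $\tilde{u}(\cdot)$ on $W \setminus K$ with
    \begin{equation*}
        \int_{W \setminus K} g(\tau, \tilde{u}(\tau)) \, \rd m
        = \int_{W \setminus K} \Big( (1 - \theta) g(\tau, u(\tau)) + \theta \int_\USet g(\tau, p) \, \nu(\rd p) \Big) \, \rd m.
    \end{equation*}
    We extend it by $\bar{u}$ to $K$.
    The vector to be estimated equals
    \begin{equation*}
        \int_K \big( g(\tau, \bar{u}) - g(\tau, u(\tau)) \big) \, \rd m
        + \theta \int_{W \setminus K} \int_\USet \big( g(\tau, p) - g(\tau, u(\tau)) \big) \, \nu(\rd p) \, \rd m.
    \end{equation*}
    If the first argument of $g$ is replaced by $t$ throughout, this expression vanishes by (\ref{Caratheodory}) and the definition of $\nu$.
    The replacement changes it by at most $2 (m(K) + \theta m(W)) \osc(W)$, and $\theta m(W) \leq (n + 2) m(K)$.
\end{proof}

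\begin{proof}[Proof of Proposition~$\ref{Proposition_estimate}$]
    Let $\beta$ be defined by (\ref{beta}), and let $\varkappa(t) = (\vartheta - t)^{\beta - \alpha}$.
    For $y \in [0, 1]$, we have $1 - y^{1 - \alpha} \leq 1 - y \leq (1 - y^\alpha) / \alpha$.
    Taking $y = (\vartheta - t') / (\vartheta - t)$, we obtain
    \begin{equation*}
        (\vartheta - t)^{1 - \alpha} - (\vartheta - t')^{1 - \alpha}
        \leq (\vartheta - t)^{1 - 2 \alpha} m([t, t']),
        \quad t < t' \leq \vartheta.
    \end{equation*}
    By the definitions of $\psi$ and $\beta$, it follows that
    \begin{equation} \label{osc_d}
        \osc([t, t']) \leq C \varkappa(t) \, d([t, t']).
    \end{equation}
    Let $K_j = [\tau_j, \tau_{j + 1}]$.
    Since $\varkappa$ is nondecreasing,
    \begin{equation} \label{kappa}
        \sum_{j = 1}^k \varkappa(\tau_j) m(K_j)
        \leq \int_{t_0}^\vartheta \varkappa(\tau) \, \rd m
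        = \frac{(\vartheta - t_0)^\beta}{\beta}.
    \end{equation}

    Let $z_j$, $r_j$, and $u_j$ be the informational image, the observed loss, and the control at $\tau_j$.
    Let $W_j = W(\tau_j, r_j)$ when $r_j > 0$, and let $h = h(\Delta)$.
    Then $r_1 = 0$ and $m(K_j) \leq d(K_j) \leq \mu$, so $h \leq \mu$.
    By (\ref{r}),
    \begin{equation} \label{any_step}
        r_{j + 1} - r_j
        \leq D_j
        := V(\tau_{j + 1}, z_{j + 1}) + \int_{K_j} \psi(\tau, u_j) \, \rd m - V(\tau_j, z_j)
        \leq C m(K_j).
    \end{equation}
    The last inequality is obtained by changing an optimal control for $V(\tau_j, z_j)$ to $u_j$ on $K_j$.

    Let us call the step $j$ short if $r_j > 0$ and $m(K_j) \leq m(W_j) / (n + 2)$.
    For such a step, Lemma~\ref{Lemma_exchange} gives a control on $[\tau_j, T]$ that equals $\bar{u}$ on $K_j$ and whose cost in (\ref{V}) exceeds $V(\tau_j, z_j)$ by at most $2 (n + 3) m(K_j) \osc(W_j)$.
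    Changing $\bar{u}$ to $u_j$ on $K_j$ raises this cost by at most
    \begin{equation*}
        \int_{K_j} \big( \psi(\tau, u_j) + L \|\varphi(\tau, u_j) - \varphi(\tau, \bar{u})\| - \psi(\tau, \bar{u}) \big) \, \rd m
        \leq 2 m(K_j) \osc(W_j),
    \end{equation*}
    because the integrand is nonpositive at $\tau_j$ by (\ref{P}).
    Thus, $D_j \leq 2 (n + 4) m(K_j) \osc(W_j)$.
    Together with (\ref{osc_d}) and $d(W_j) \leq r_j$, this yields
    \begin{equation} \label{short_step}
        r_{j + 1} \leq \big( 1 + C \varkappa(\tau_j) m(K_j) \big) r_j.
    \end{equation}

    Let $j_\ast \leq k + 1$ be the first index with $m([\tau_{j_\ast}, T]) < (n + 2) h$.
    We claim that $r_j \leq \mu$ if $j < j_\ast$ and the step $j$ is not short.
    Indeed, if $r_j > 0$, then $m(W_j) < (n + 2) m(K_j) \leq (n + 2) h$.
    So, $W_j \neq [\tau_j, T]$, and $r_j = d(W_j)$.
    Moreover, $|W_j| \leq (n + 2) |K_j|$, since $W_j$ and $K_j$ have the same left endpoint and the density of $m$ is increasing.
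    This proves the claim, and (\ref{any_step}) gives $r_{j + 1} \leq C \mu$ for such a step.

    The first step is not short.
    Starting from the last step before $j_\ast$ that is not short and applying (\ref{short_step}) and (\ref{kappa}), we get $r_{j_\ast} \leq C \mu$; for $j_\ast = 1$, this is trivial.
    By (\ref{any_step}), the remaining steps add at most $C h$.
    Hence, $r_{k + 1} \leq C \mu$.

    It remains to compare the observed loss with the true one.
    By (\ref{P}) and the triangle inequality, the function
    \begin{equation*}
        \psi(\tau, u_j) - \psi_L(\tau, \varphi(\tau, u_j))
        = \max_{u \in \USet} \big( \psi(\tau, u_j) - \psi(\tau, u) - L \|\varphi(\tau, u) - \varphi(\tau, u_j)\| \big)
    \end{equation*}
    vanishes at $\tau = \tau_j$.
    On $K_j$, it is therefore at most $2 \osc(K_j) \leq C \varkappa(\tau_j) \mu$.
    Since $V(T, \cdot) = \tilde{\sigma}$, we conclude that
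    \begin{equation*}
        \tilde{\sigma}(z(T)) + \int_{t_0}^{T} \psi(\tau, u(\tau)) \, \rd m - V(t_0, z(t_0))
        \leq r_{k + 1} + C \mu \sum_{j = 1}^k \varkappa(\tau_j) m(K_j)
        \leq C \mu. \qedhere
    \end{equation*}
\end{proof}

\begin{proof}[Proof of Lemma~$\ref{Lemma_d}$]
    The first estimate follows from (\ref{F_Holder}) and $m(W) \leq |W|^\alpha / \alpha$.
    Let $(A.6)$ hold.
    As $|W| \leq C m(W)$, it suffices to prove that $\|F(\vartheta, \tau) - F(\vartheta, \tau')\| \leq C m([\tau, \tau'])$ for $\tau < \tau'$.
    For $y \in [0, 1]$, we put
    \begin{equation*}
        H_\tau(y) = F(\tau + y (\vartheta - \tau), \tau),
        \quad A_\tau(y) = (\vartheta - \tau)^\alpha A(\tau + y (\vartheta - \tau)).
    \end{equation*}
    In the supremum norm, $\|A_\tau\| \leq M$ for a constant $M > 0$, and $\|A_\tau - A_{\tau'}\| \leq C m([\tau, \tau'])$.
    Equation (\ref{F}) takes the form $H_\tau = \Id / \Gamma(\alpha) + \mathcal{T}(A_\tau H_\tau)$, where
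    \begin{equation*}
        (\mathcal{T} H)(y)
        = \frac{y^{1 - \alpha}}{\Gamma(\alpha)} \int_0^y \frac{H(\xi)}{(y - \xi)^{1 - \alpha} \xi^{1 - \alpha}} \, \rd \xi.
    \end{equation*}
    The operator $\mathcal{T}$ has a nonnegative kernel and maps $y^{i \alpha} / \Gamma((i + 1) \alpha)$ to $y^{(i + 1) \alpha} / \Gamma((i + 2) \alpha)$.
    Hence, iterating the equation expands $H_\tau$ in a uniformly convergent series whose $i$-th term is the value at $(A_\tau, \ldots, A_\tau)$ of an $i$-linear map of norm at most $1 / \Gamma((i + 1) \alpha)$.
    Therefore,
    \begin{equation*}
        \|H_\tau(1) - H_{\tau'}(1)\|
        \leq \|A_\tau - A_{\tau'}\| \sum_{i = 1}^\infty \frac{i M^{i - 1}}{\Gamma((i + 1) \alpha)}
        \leq C m([\tau, \tau']). \qedhere
    \end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{Theorem_rate}$]
    By (\ref{reduction}) and Proposition~\ref{Proposition_estimate}, we have $E(U, \Delta, x_0) \leq C \mu$.
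    Both statements now follow from Lemma~\ref{Lemma_d} and the subadditivity of $\omega_f$ and $\omega_\chi$.
    For the partition in $ii)$, we have $h(\Delta) = (\vartheta - t_0)^\alpha / (\alpha k)$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{Theorem_memory}$]
    The control chosen at a node does not depend on later nodes, so a partition may be built step by step.
    We call a node active if $z \neq 0$ and the strategy chooses $u = - \sgn z$ at it.

    $i)$
    For $0 < |x_0| < 1$, let $u^\circ(t) = - \sgn x_0$ if $t < |x_0|$ and $u^\circ(t) = 0$ otherwise.
    The inequality $2 |z(1)| \geq (1 + |x_0|) z(1) \sgn x_0$, which is an equality for $u^\circ(\cdot)$, implies
    \begin{equation} \label{growth}
        J(x_0, u(\cdot)) - J(x_0, u^\circ(\cdot))
        \geq \int_0^1 \big| t - |x_0| \big| \, |u(t) - u^\circ(t)| \, \rd t.
    \end{equation}
    Suppose that the strategy $P(t, z)$ is optimal.
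    By (\ref{growth}), for each such $x_0 \in B(R_x)$, its controls converge to $u^\circ(\cdot)$ in $L^1$ as $\diam(\Delta) \to 0$, and the functions $z(\cdot)$ converge uniformly.

    Let $T_1 = \min\{R_x, 1\} / 4$ and $0 < \delta \leq T_1$.
    Consider an active node $(t, z)$ with $t \leq T_1$ and $|z| \leq \delta / 2$.
    We claim that another active node with $|z| \leq \delta / 2$ can be reached by one step of a length in $[\delta / 4, \delta]$ followed by steps of total length at most $\delta / 12$.

    Let $z > 0$; the other case is symmetric.
    We put $b = t + z$ and consider an auxiliary motion from $x_0' = - b - 2 \delta / 3$, noting that $|x_0'| \leq 3 T_1$.
    The optimal motion from $x_0'$ crosses the line $\{(t', z'): t' + z' = b\}$ transversally at $z' = - \delta / 3$.
    Hence, on every sufficiently fine partition, the motion generated by $P$ from $x_0'$ meets this line at a point $(t', z')$ with $|z' + \delta / 3| \leq \delta / 12$.
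    Let us add $t'$ to this partition, which does not change the motion before $t'$.
    The optimal control for $x_0'$ equals $1$ on $[t', t' + \delta / 12]$.
    So, if the partition is fine enough, $P$ chooses $u = 1$ at some node in this interval.
    The value of $z$ at that node lies in $[- \delta / 2, - \delta / 6]$, so the node is active.

    Now, from the given node $(t, z)$, one step of the length $z - z' \in [\delta / 4, \delta]$ leads to the same point $(t', z')$.
    Since $P$ depends only on the current $t$ and $z$, the subsequent nodes of the auxiliary partition lead to the same active node.
    The claim is proved.

    We start from $x_0 = \delta / 3$.
    Fine steps lead to an active node with $|z| \leq \delta / 2$ by the time $\delta / 12$.
    We apply the claim until the time exceeds $T_1$ and complete the partition with steps not longer than $\delta$.
    In each cycle, $|u| = 1$ for at least half of the time.
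    So, $J \geq (T_1 - \delta / 12) / 2$, whereas $\Val(x_0) \leq 2 \delta / 3$.
    Thus, $\liminf_{\delta \downarrow 0} e(U, \delta) \geq T_1 / 2$, a contradiction.

    $ii)$
    A control on $[t, 1]$ with $\int_t^1 |u(\tau)| \, \rd \tau = y$ costs at least $\int_0^y (1 + t + \xi) \, \rd \xi + 2 \max\{|z| - y, 0\}$ from a position of a motion with the informational image $z$.
    This bound is least, and is attained, at $y = \min\{|z|, 1 - t\}$.
    So, the least cost from this position is
    \begin{equation*}
        V(t, z) = \int_0^{|z|} \min\{1 + t + \xi, 2\} \, \rd \xi.
    \end{equation*}
    It increases in $|z|$ and, for $z \neq 0$, strictly increases in $t \in [0, 1]$.

    Suppose that $U$ is optimal from every position.
    Then, from any node with $z \neq 0$ and for any $\varepsilon \in (0, 1 - t)$, an active node can be reached in time less than $\varepsilon$.
    Otherwise, on every partition of $[t, 1]$ containing $t + \varepsilon$, the value $|z|$ would not decrease on $[t, t + \varepsilon]$, and the cost would be at least $V(t + \varepsilon, z) > V(t, z)$.

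    Let $x_0 = \min\{R_x, 1 / 16\}$ and $\delta < 1 / 4$.
    We reach an active node in time less than $\delta / 2$ and then make a step of the length $\delta / 2$ or $\delta$, chosen so that $z \neq 0$ at its end.
    We repeat this until the time exceeds $1 / 2$ and complete the partition with steps not longer than $\delta$.
    Then $J \geq 1 / 4$, whereas $\Val(x_0) \leq 1 / 8$.
    Since $\delta$ is arbitrarily small, $U$ is not optimal from $(0, x_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{Theorem_parameter}$]
    Fix $x_0$, and let $K = [T, \vartheta]$.
    Then $m(K) = \eta^\alpha / \alpha = m(W_\eta) / (n + 2)$.
    By (\ref{osc_d}) and Lemma~\ref{Lemma_d}, $\osc(W_\eta) \leq C \eta^\beta$.
    So, Lemma~\ref{Lemma_exchange} gives a control that equals $\bar{u}_\eta(x_0)$ on $K$ and costs at most $\Val(x_0) + C \eta^{\alpha + \beta}$.
    For the value function (\ref{V}) with the terminal cost (\ref{sigma_eta}), this means that
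    \begin{equation*}
        V(t_0, z(t_0)) \leq \Val(x_0) + C \eta^{\alpha + \beta}.
    \end{equation*}

    Let $\diam(\Delta) \leq \delta$.
    On $[t_0, T)$, the control $u(\cdot)$ generated by $U_\eta$ coincides with the control generated by (\ref{U}) on the partition $\Delta' = (\Delta \cap [t_0, T]) \cup \{T\}$, and $h(\Delta') \leq \eta^{\alpha - 1} \delta$.
    By Proposition~\ref{Proposition_estimate} and Lemma~\ref{Lemma_d},
    \begin{equation*}
        \tilde{\sigma}(z(T)) + \int_{t_0}^{T} \psi(\tau, u(\tau)) \, \rd m
        \leq \Val(x_0) + C \eta^{\alpha + \beta} + C \eta^{\alpha - 1} \delta.
    \end{equation*}
    The left-hand side is the cost of the control that equals $u(\cdot)$ before $T$ and $\bar{u}_\eta(x_0)$ afterwards.
    This control can differ from $u(\cdot)$ only on $[T, \min\{T + \delta, \vartheta\}]$.
    Since $1 - y^\alpha \leq 1 - y$ on $[0, 1]$, the $m$-measure of this interval is at most $\eta^{\alpha - 1} \delta / \alpha$.
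    By (\ref{reduction}) and $(A.5)$, the two costs differ by at most $C \eta^{\alpha - 1} \delta$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{Theorem_lower}$]
    We put
    \begin{equation*}
        s(t) = m([t, \vartheta]) = (\vartheta - t)^\alpha / \alpha,
        \quad q = \beta / \alpha,
        \quad \lambda = 1 - 2^{- q},
        \quad a = \alpha^q y^{1 + q}.
    \end{equation*}
    Let $y > 0$ be so small that $y \leq R_x$, $2 y < s(t_0)$, and $a \leq \lambda y / 2$.
    We have $(\vartheta - t)^\beta = (\alpha s(t))^q$.
    So, the control that equals $1$ exactly when $s(t) \leq y$ gives the value $a / (1 + q)$ in (\ref{J_y}).
    Thus, the loss of any control is at least $J_y(u(\cdot)) - a / (1 + q)$.

    Let $t_y$ be defined by $s(t_y) = 2 y$.
    For a control $u(\cdot)$, let
    \begin{equation*}
        \xi_1(t) = y - \int_{t_0}^t u(\tau) \, \rd m,
        \quad \xi_0(t) = s(t) - \xi_1(t).
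    \end{equation*}
    A step $K$ with $u = i \in \{0, 1\}$ decreases $\xi_i$ by $m(K)$ and does not change $\xi_{1 - i}$.
    The first term in (\ref{J_y}) equals $|\xi_1(\vartheta)| = |\xi_0(\vartheta)|$.
    The second term shows that
    \begin{equation} \label{early}
        \xi_1(t_y) \leq \lambda y
        \quad \Longrightarrow \quad
        J_y(u(\cdot)) \geq (2 \alpha y)^q (1 - \lambda) y = a.
    \end{equation}

    $i)$
    Given a small $\delta$, we determine $y$ from the equation $3 a (2 \alpha y)^{(1 - \alpha) / \alpha} = \delta$.
    Then $\delta$ is a constant multiple of $y^{(1 + \beta) / \alpha}$, and $a$ is a constant multiple of $\delta^\gamma$.
    Moreover, every interval $K \subset [t_y, \vartheta]$ with $m(K) \leq 3 a$ has $|K| \leq \delta$.
    It suffices to find, for an arbitrary strategy, a partition with $\diam(\Delta) \leq \delta$ on which $J_y \geq a$.

    We divide $[t_0, t_y]$ into steps not longer than $\delta$.
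    By (\ref{early}), we may assume that $\xi_1(t_y) > \lambda y > a$.
    Also, $\xi_0(t_y) \geq y > a$.
    Suppose that $\xi_0 > a$ and $\xi_1 > a$ at the current node and that the strategy chooses $u = i$.
    If $\xi_i > 2 a$, we make a step of $m$-measure $a$, after which both quantities still exceed $a$.
    If $\xi_i \leq 2 a$, we make a step of $m$-measure $\xi_i + a \leq 3 a$, after which $\xi_i = - a$.
    Either step ends before $\vartheta$, because $s = \xi_0 + \xi_1 > \xi_i + a$.
    The second case must occur after finitely many steps, and then we complete the partition with steps not longer than $\delta$.
    Since $\xi_i$ does not increase, $J_y \geq |\xi_i(\vartheta)| \geq a$.

    $ii)$
    Let $y = \delta^\alpha / (2 \alpha)$, so that $t_y = \vartheta - \delta$.
    Since $U$ is optimal, there is a partition containing $t_y$, with diameter at most $\delta$, on which the loss is less than $q a / (1 + q)$.
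    By (\ref{early}), we then have $\lambda y < \xi_1(t_y) \leq y$.
    Let us delete all nodes in $(t_y, \vartheta)$.
    The diameter is still at most $\delta$, and $\xi_1(t_y)$ is unchanged.
    Now, $\xi_1(\vartheta)$ equals either $\xi_1(t_y)$ or $\xi_1(t_y) - 2 y$, so $J_y \geq \lambda y$.
    The loss is at least $\lambda y - a \geq \lambda \delta^\alpha / (4 \alpha)$.
\end{proof}

\end{document}
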